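# The Price of a Single Shot: Lower Bounds for Black-Box Epistemic Logic Program Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic logic programs (ELPs) are usually evaluated with a solver for Answer Set Programming (ASP). For $n$ atoms and $e$ epistemic literals, generate-and-test makes about $2^e$ calls with $n$ atoms each, whereas the *selp* encoding makes one call with $O(e\cdot n)$ ground atoms. We show that there is essentially nothing in between for solvers that, like these two, access rules as a black box and whose calls have at most $2^{\mathrm{poly}(n)}$ ground rules. For $\omega(\log n)\le e\le n/4$, such a solver needs $2^{(1-o(1))e}$ calls if each call has $o(e\cdot n)$ atoms. The bound holds for adaptive and randomized solvers and needs no complexity assumption. In the same model, we show that avoiding the large rules of *selp* costs exponentially many calls, or a number of atoms exponential in the treewidth.

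## 1 Introduction

Epistemic logic programs (Gelfond 1991; Shen and Eiter 2016) let a rule refer to all answer sets of a program at once. The epistemic literal $\mathbf{not}\,\ell$ says that $\ell$ fails in some answer set. A solution, called a *world view*, rests on a guess of the epistemic literals that hold, and each guessed literal must be confirmed by an answer set.

**Example 1.** The constraints $\bot\gets\neg\,\mathbf{not}\,\neg a_i$, for $1\le i\le e$, require each $a_i$ to be true in some answer set. This can be tested by $e$ calls to an ASP solver, or by one call on $e$ copies of the program.

Systems such as *EP-ASP* (Son et al. 2017) and *eclingo* (Cabalar et al. 2020) generate guesses and test them one at a time. Bichler, Morak and Woltran (2020) showed with *selp* that one call suffices. Their encoding pays for this in two ways. It stores one interpretation per epistemic literal, so it has $\Theta(e\cdot n)$ ground atoms. It also uses very large non-ground rules, whose decomposition is exponential in the treewidth.

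Example 1 suggests a compromise, in which smaller calls are bought with moderately more of them. We prove that this fails once the guess has to be found as well.

**Contributions.** Our lower bounds concern *black-box* solvers. Such a solver knows part of the program in advance and learns about the other rules only through its ASP calls. The bounds are in terms of the number $n$ of atoms, and the hidden part may consist of exponentially many rules.

- Suppose a solver makes $q$ calls, each with at most $N$ atoms and $2^{\mathrm{poly}(n)}$ ground rules. For $e\le n/4$ and $n\le N\le en/60$, we show that in the worst case
$$\log q\ \ge\ e-60N/n-O(\log n).$$
For $e=\omega(\log n)$, both known strategies are therefore optimal. Any constant-factor saving in the exponent of generate-and-test requires a call with as many atoms as that of *selp*, up to a constant factor.
- We show that large rules cannot be avoided. Let $k$ be the treewidth of the positive part of the program, and let each ground rule depend on at most $w$ hidden rules. If $2e+6k\le n$ and $2^k\ge128w^2n$, a solver needs $\Omega(2^{e-6k})$ calls or a call with more than $2^k/(128w^2)$ atoms.
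- We give a ground single-shot translation of size $O(e\cdot n+k2^k\|\Pi\|)$, given a decomposition of width $k$. It shows that the base $2$ in the preceding bound is exact.

Section 2 fixes notation. Section 3 defines the model, proves the trade-off and discusses related work. Section 4 treats large rules, and Section 5 concludes.

## 2 Preliminaries

Logarithms are binary, and $[r]=\{1,\dots,r\}$.

**Answer Set Programming.** A ground rule has the form $a_1\vee\dots\vee a_l\gets b_1,\dots,b_m,\neg c_1,\dots,\neg c_j$. The reduct of a program with respect to a set $M$ of atoms deletes the rules with some $c_i\in M$ and drops the negative literals from the others. The set $M$ is an *answer set* if it is a minimal model of this reduct. A non-ground program stands for the set of its ground instances.

**Epistemic Logic Programs.** In an ELP $\Pi$, bodies may also contain *epistemic literals* $\mathbf{not}\,\ell$ and their negations, where $\ell$ is $a$ or $\neg a$. A *guess* $\Phi$ is a set of epistemic literals of $\Pi$. The program $\Pi^\Phi$ replaces $\mathbf{not}\,\ell$ by $\top$ if it is in $\Phi$, and by $\neg\ell$ otherwise. As in *selp*, double negation cancels. We write $\|\Pi\|$ for the size of $\Pi$, including its list of atoms.

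**Definition 2** (Shen and Eiter 2016). The answer sets of $\Pi^\Phi$ form a *candidate world view* if

1. there is at least one of them,
2. for each $\mathbf{not}\,\ell\in\Phi$, one of them falsifies $\ell$, and
3. for each other epistemic literal $\mathbf{not}\,\ell$ of $\Pi$, all of them satisfy $\ell$.

The ELP $\Pi$ is *consistent* if it has a candidate world view.

**Tree Decompositions.** The *primal graph* joins atoms that occur in a common rule. An atom $a$ is *positive* in a rule if it occurs in the head, or in the body as $a$, $\mathbf{not}\,\neg a$ or $\neg\,\mathbf{not}\,a$. The *positive graph* joins atoms that are positive in a common rule. Its treewidth, the *positive treewidth*, is at most the primal treewidth.

**Boolean Functions.** For $f:\{0,1\}^C\to\{0,1\}$, let $W^{\ge j}[f]=\sum_{|A|\ge j}\hat f(A)^2$ be its Fourier weight on levels $j$ and above. Let $v$ be uniform, and let $v^{(i)}$ be $v$ with bit $i$ flipped. Parseval's identity gives
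$$W^{\ge j}[f]\le\Pr[f(v)=1],\qquad \sum_i\Pr[f(v)\ne f(v^{(i)})]=4\sum_{j\ge1}W^{\ge j}[f].$$

**Proposition 3** (Tal 2017; see also Harsha et al. 2023, Corollary 1.2). *If $f$ has an AND/OR formula of depth 4 with $m\ge2$ gates of unbounded fan-in, then $W^{\ge j}[f]\le6\cdot2^{-j/\lambda}$ for all $j$, where $\lambda=O(\log^3m)$.*

## 3 Single-Shot versus Multi-Shot Solving

### 3.1 Black-Box Solvers

The *selp* encoding uses an input rule only to test whether given interpretations satisfy it. The following model permits any such use.

**Definition 4.** A *frame* $(\Pi_0,U)$ consists of an ELP $\Pi_0$ and a set $U$ of *optional* rules without epistemic literals. Its *instances* are the programs $\Pi_0\cup Z$ with $Z\subseteq U$. Its atoms and treewidths are those of $\Pi_0\cup U$. The Boolean variable $z_\rho$ says that $\rho\in Z$.

A *guard* is a conjunction of literals over these variables. A *call* $P$ is a set of pairs, each consisting of a guard and a ground ASP rule. The program $P[Z]$ contains the rules whose guards are true. The *reply* is the first answer set of $P[Z]$ in a fixed order, or "none". The *width* of $P$ is the greatest length of a guard.

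A *black-box solver* for the frame is a probability distribution over decision trees whose nodes make calls and branch on the replies. On each instance, it must decide consistency correctly with probability at least $2/3$. It makes $q\ge1$ calls if all its trees have depth at most $q$.

Computation between calls is unrestricted. The variables $z_\rho$ do not count as atoms of a call.

**Example 5.** The model covers the following methods.

- *Generate-and-test.* For each $\Phi$, call $\Pi^\Phi$, and call $\Pi^\Phi\cup\{\bot\gets\ell\}$ for each $\mathbf{not}\,\ell$. An optional rule $\rho$ receives the guard $z_\rho$. This gives $(e+1)2^e$ calls with $n$ atoms and width 1.
- *The selp encoding* (Bichler et al. 2020, Section 3.1). Ground it and evaluate the fixed relations $\mathit{atom}$, $\mathit{elit}$, $\mathit{leq}$ and $\mathit{or}$. At most $2e+2n(e+2)+1$ atoms remain. A rule generated for an optional $\rho$ has the guard $z_\rho$. An instance of a large rule fixes two interpretations $\mathbf X,\mathbf Y$, and its guard is the conjunction of $\neg z_\rho$ over the optional rules that they violate. On our frames, this is one call with $2^{O(n)}$ guarded rules. (If an atom occurs twice in a rule, the rule test is formed per occurrence.)
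- *Non-ground encodings of polynomial size that receive $Z$ as input facts.* The guard of a ground instance consists of its input literals. There are $2^{\mathrm{poly}(n)}$ instances, whatever the arities and rule lengths.

Let $M'\subseteq M$ be sets of atoms of a call $P$. Let $D_{M,M'}$ be the disjunction of the guards of those rules whose reduct with respect to $M$ is falsified by $M'$. Then $M$ is an answer set of $P[Z]$ exactly if
$$f_{P,M}\ =\ \neg D_{M,M}\wedge\bigwedge_{M'\subsetneq M}D_{M,M'}\tag{1}$$
is true.

### 3.2 Constructing Hard Programs

Our frames adapt the hardness construction of Shen and Eiter (2016). They have parameters $d,b\ge0$ and $k\ge1$, and a power of two $J$.

**The common part.** The program $\Pi_0$ contains
$$\begin{aligned}
&c_m\gets\mathbf{not}\,\neg c_m,\qquad \bar c_m\gets\neg c_m&&(m\in[d]),\\
&x_m\vee\bar x_m&&(m\in[b]),\\
&y_m\gets\mathit{sat}&&(m\in[k]).
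\end{aligned}$$
For $\gamma\in\{0,1\}^d$, the conjunction $\langle\gamma\rangle$ contains $\neg\bar c_m$ if $\gamma_m=1$, and $\neg c_m$ otherwise. For $\xi\in\{0,1\}^b$ and its prefixes, define $\langle\xi\rangle$ in the same way from $x_m$ and $\bar x_m$. Take $\log J$ further atoms that occur in no head. Negating their subsets gives $J$ distinct conjunctions $\langle j\rangle$, all true in every answer set.

For all $\gamma$, $\xi$, $\eta\in\{0,1\}^k$ and $j\in[J]$, there is an optional rule
$$\rho(\gamma,\xi,\eta,j):\qquad \mathit{sat}\vee\bigvee_{\eta_m=0}y_m\ \gets\ \bigwedge_{\eta_m=1}y_m,\ \langle\gamma\rangle,\ \langle\xi\rangle,\ \langle j\rangle.$$

**Frames of type I.** Let $J=2$, and let $r\le2^b$ be a power of two. Write $\xi=(i,\kappa)$, where the first $\log r$ bits encode $i\in[r]$. Add to $\Pi_0$
$$\bot\gets\neg\mathit{sat},\qquad a_i\gets\langle i\rangle,\qquad\bot\gets\neg\,\mathbf{not}\,\neg a_i\qquad(i\in[r]).$$
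Put $K=2^b/r$, $B=2^k$ and $t_{\gamma,i,\kappa,\eta}=z_{\rho(\gamma,\xi,\eta,1)}\vee z_{\rho(\gamma,\xi,\eta,2)}$.

**Frames of type II.** Add to $\Pi_0$ the rule $v\gets\mathbf{not}\,v,\ \mathbf{not}\,\neg\mathit{sat}$. Put $r=2^b$, $K=2^k$, $B=J$ and $t_{\gamma,\xi,\eta,j}=\neg z_{\rho(\gamma,\xi,\eta,j)}$.

Both types have positive treewidth $k$. With $C=2^d$, the four indices of $t$ range over sets of sizes $C$, $r$, $K$ and $B$.

**Lemma 6.** *An instance of either type is consistent if and only if*
$$\bigvee_{\gamma\in[C]}\ \bigwedge_{i\in[r]}\ \bigvee_{\kappa\in[K]}\ \bigwedge_{\nu\in[B]}t_{\gamma,i,\kappa,\nu}.\tag{2}$$

*Proof.* Consider first the common part together with $Z$. A guess defines $\gamma$ by setting $\gamma_m=1$ if $\mathbf{not}\,\neg c_m$ is guessed. The rule for $c_m$ then becomes a fact, and otherwise it becomes $c_m\gets c_m$. So Conditions 2 and 3 hold for these literals whenever Condition 1 does.

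Each answer set contains exactly one of $x_m,\bar x_m$ for each $m$, which defines $\xi$. For fixed $\gamma$ and $\xi$, a negation-free program over $\mathit{sat},y_1,\dots,y_k$ remains. Its models are the set of all these atoms, and the sets $\{y_m:\eta_m=1\}$ for which no rule $\rho(\gamma,\xi,\eta,j)$ is in $Z$. It therefore has a minimal model. It has a minimal model containing $\mathit{sat}$ exactly if, for every $\eta$, some $\rho(\gamma,\xi,\eta,j)$ is in $Z$. In that case we call $(\gamma,\xi)$ *saturated*.

In type I, only saturated pairs yield answer sets. If $\mathbf{not}\,\neg a_i$ is not guessed, its constraint becomes $\bot\gets\neg a_i$, and Conditions 1 and 3 cannot both hold. If it is guessed, the constraint is vacuous, and Condition 2 asks for a saturated pair $(\gamma,(i,\kappa))$. This gives (2).

In type II, $\mathbf{not}\,v$ must be guessed, since otherwise $v$ is in no answer set and Conditions 1 and 3 conflict. Then $\mathbf{not}\,\neg\mathit{sat}$ must not be guessed, since $v$ would be a fact. The added rule thus becomes $v\gets\mathit{sat}$. The conditions hold exactly if no pair $(\gamma,\xi)$ is saturated, which gives (2). ∎

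We call $\gamma$ a *group*. A group has $r$ *rows*, a row has $K$ *blocks*, and a block has $B$ *positions*. Distinct groups depend on disjoint sets of variables $z_\rho$.

### 3.3 Hiding a World View

We will draw an inconsistent instance at random and then make one random group true. A solver with few calls rarely notices when one false group is replaced by another. We will also see that small calls cannot separate a true group from all of its false parts.

Consider a solver with $q$ calls, each with at most $N$ atoms and $2^s$ guarded rules. In type I, let $w\ge2s+4n$ be an integer. In type II, let $w\ge1$ bound the width of the calls. Put
$$p=\frac1{8w},\qquad h=4wN,\qquad K'=\frac K{16w}.$$
Throughout this subsection, $n$ is sufficiently large and
$$N\ge n,\qquad q\le2^n,\qquad CrK\le2^n,\qquad B\ge24wn,\qquad K'\ge2h.\tag{3}$$

**The experiment for one group.** All random choices are independent.

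1. In type I, set the two variables of each position $\pi$ to $(1,1)$, $(t_\pi,0)$ or $(0,t_\pi)$, each with probability $1/3$. In the last two cases, $\pi$ is *open*. In type II, all positions are open.
2. *Mark* each open position with probability $p$. Declare each block $\beta$ *live* with probability $p$, and *dead* otherwise. Give each live block a new variable $u_\beta$. For open $\pi$, set $t_\pi=1$ if $\pi$ is unmarked, $t_\pi=0$ if it is marked in a dead block, and $t_\pi=u_\beta$ if it is marked in a live block $\beta$.
3. In each row $i$, choose a uniformly random live block $\beta_i$, if there is one.

For $S\subseteq[r]$, let $u^S$ set $u_{\beta_i}=1$ for $i\in S$ and all other variables $u_\beta$ to $0$. This determines all variables $z_\rho$ of the group.

An outcome is *regular* if every block has a marked position and every row has at least $K'$ live blocks. In a regular outcome, $u^S$ makes the group true exactly if $S=[r]$.

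A block lacks a marked position with probability at most $(1-2p/3)^B\le\exp(-2n)$. By the Chernoff bound, a row has too few live blocks with probability at most $\exp(-pK/8)\le\exp(-2n)$. Hence $C+1$ experiments are all regular with probability $1-o(1)$.

The first lemma is a variant of Håstad's (1986) blockwise switching lemma, in the projection style of Chen et al. (2016). The proof uses Razborov's (1995) encoding method.

**Lemma 7.** *Fix Step 1 and an integer $m\ge1$. Let $D$ be a DNF over the open positions with at most $w$ literals per term. With probability at least $1-2^{-m}$, Step 2 turns $D$ into a function with a decision tree of depth at most $wm$.*

*Proof.* Let $\omega$ be the outcome of Step 2. We build a tree that works in rounds. A position is *free* if it is marked and lies in a live block that has not been queried. Each round takes the first term that can still be satisfied. If there is none, the tree outputs 0. If the term has no free position, the tree outputs 1. Otherwise it queries the blocks of the term's free positions, of which there are at most $w$.

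Suppose that some branch has $m$ querying rounds, with terms $T_1,\dots,T_m$. Let $\sigma_j$ record the answers before round $j$. Since $T_j$ can be satisfied, its free positions within one block all occur with the same sign. Let $I_j$ contain all its positively occurring free positions, and one negatively occurring free position from each block that has one.

The *modification of round $j$* unmarks the positive positions in $I_j$ and declares the blocks of the negative ones dead. Distinct rounds modify distinct blocks. Let $\omega_j$ arise from $\omega$ by the modifications of rounds $j,\dots,m$. Then $\omega_{m+1}=\omega$, and
$$\Pr[\omega]=\Big(\frac p{1-p}\Big)^{|I_1|+\dots+|I_m|}\Pr[\omega_1].$$

We claim that $T_j$ is the first term whose literals are all fixed to true by $\omega_j$ and $\sigma_j$. It has this property by construction. Conversely, any term with this property can be satisfied under $\omega$ and $\sigma_j$: assign 0 to the blocks declared dead in rounds $j,\dots,m$, and 1 to the other unqueried live blocks. So no such term precedes $T_j$.

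We can therefore recover $\omega$ from $\omega_1$ and the following advice. For each $j$, give the places of $I_j$ within $T_j$, and for each place the answer for its block. Indeed, $\omega_j$ and $\sigma_j$ determine $T_j$, and the advice then determines $\omega_{j+1}$ and $\sigma_{j+1}$. Summing over $\omega_1$ and the advice, the probability of such a branch is at most
$$\Bigg(\sum_{\emptyset\ne I\subseteq[w]}\Big(\frac{2p}{1-p}\Big)^{|I|}\Bigg)^m\le\big(\exp(2/7)-1\big)^m\le2^{-m}.\qquad∎$$

**Lemma 8.** *Fix at most $q$ calls and all variables outside one group. With probability $1-o(1)$, Steps 1 and 2 give every $D_{M,M'}$ of these calls a decision tree of depth at most $h$.*

*Proof.* In type I, Step 1 falsifies any given literal of the group with probability $1/3$, independently for distinct positions. So, except with probability $q2^s(2/3)^w\le2^{-n}$, it falsifies every guard that mentions more than $w$ positions of the group. In both types, we are left with at most $q4^N$ DNFs with at most $w$ literals per term. By Lemma 7 with $m=4N$, the claim fails for one of them with probability at most $q4^N2^{-4N}\le2^{-n}$. ∎

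By (1), each $f_{P,M}$ is now a conjunction of at most $2^N$ shallow decision trees. Let $\mathcal S$ be a family of proper subsets of $[r]$. We say that $f$ *detects* the choice $(\beta_1,\dots,\beta_r)$ if $f(u^S)\ne f(u^{[r]})$ for every $S\in\mathcal S$.

**Lemma 9.** *Fix a regular outcome of Steps 1 and 2. Let $f$ be a conjunction of $T$ decision trees of depth at most $h$. Then $f$ detects the choice of Step 3 with probability at most*

- *(a) $(T+1)(h/K')^r$, if $\mathcal S$ contains all proper subsets of $[r]$;*
- *(b) $2^{-r/h}$, if $\mathcal S$ consists of the subsets of size $r-1$, and $r>h$.*

*Proof.* (a) There are at least $(K')^r$ equally likely choices. Consider a detected choice with $f(u^{[r]})=1$. Suppose that we know $\beta_i$ for all $i$ in a proper subset $S$, initially empty. The first tree that rejects $u^S$ accepts $u^{[r]}$, so its path on $u^S$ reads some $u_{\beta_i}$ with $i\notin S$. A number in $[h]$ identifies this variable. Hence $r$ such numbers determine the choice, and there are at most $h^r$ choices of this kind.

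If instead $f(u^{[r]})=0$, then one tree rejects $u^{[r]}$ and accepts $u^S$ for every proper $S$. Once this tree is named, the same argument applies. This gives at most $Th^r$ further choices.

(b) A tree that rejects $u^{[r]}$ reads fewer than $r$ variables, so it also rejects some $u^{[r]\setminus\{i\}}$. Thus every detected choice has $f(u^{[r]})=1$. We count these choices by the method of Paturi, Pudlák and Zane (1999).

Process the rows in random order. In each row, set one variable to 1 and the others to 0. Row $i$ is *forced* if some tree has a rejecting path that

- reads at least one variable of row $i$, and otherwise only variables of earlier rows, and
- agrees with the earlier selections, and gives the value 0 to all variables it reads in row $i$.

In a forced row, take the first such path and select uniformly among the variables of row $i$ on it. In any other row, select uniformly among all its $K_i\ge2h$ variables.

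Fix a detected choice, and suppose that the selections so far agree with it. A forcing path for row $i$ must read $u_{\beta_i}$, since otherwise $u^{[r]}$ would follow it. So a forced row is selected correctly with probability at least $1/h\ge2/K_i$.

Moreover, a rejecting path for $u^{[r]\setminus\{i\}}$ reads $u_{\beta_i}$ and meets at most $h$ rows. Row $i$ is forced if it comes last among them, which has probability at least $1/h$. By Jensen's inequality, the procedure outputs the fixed choice with probability at least $2^{r/h}/\prod_iK_i$. These probabilities sum to at most 1, which proves (b). ∎

The next lemma handles adaptivity. It matters that the bound is linear in $q$.

**Lemma 10.** *Fix one tree of the solver. Draw the groups of $Z$ independently, and obtain $Z^{(\gamma)}$ by drawing group $\gamma$ afresh. Then*
$$\sum_{\gamma\in[C]}\Pr[Z\text{ and }Z^{(\gamma)}\text{ reach different leaves}]=O\big(qN(N+s)^3\big).$$

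*Proof.* Draw two independent samples $Z_0,Z_1$. For $v\in\{0,1\}^C$, let $Z(v)$ take group $\gamma$ from $Z_{v_\gamma}$. For uniform $v$, the pair $(Z(v),Z(v^{(\gamma)}))$ is distributed as $(Z,Z^{(\gamma)})$. Fix $Z_0$ and $Z_1$, so that each $z_\rho$ is a constant or a literal over $v$.

Let $F_L(v)$ say that leaf $L$ is reached. The reply to $P$ is $M$ exactly if $f_{P,M}$ is true and $f_{P,M'}$ is false for all earlier $M'$. The reply is "none" exactly if all these functions are false. So $F_L$ is a conjunction of at most $q2^N$ functions (1) or their negations. This is a formula of depth 4 with $O(q4^N2^s)$ gates, and Proposition 3 applies with $\lambda=O((N+s)^3)$.

There are at most $2^{q(N+1)}$ leaves, and their probabilities sum to 1. Hence
$$\sum_LW^{\ge j}[F_L]\le\min\big\{1,\ 6\cdot2^{q(N+1)-j/\lambda}\big\}.$$
The sum in the lemma is thus at most $4\sum_{j\ge1}\sum_LW^{\ge j}[F_L]=O(\lambda qN)$. ∎

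**Proposition 11.** *Assume (3). Let $\mathcal S$ be as in one case of Lemma 9, and let $\varepsilon$ be the bound of that case for $T=2^N$. Then, for an absolute constant $c$,*
$$\frac{c\,|\mathcal S|\,qN(N+s)^3}{C}+q2^N\varepsilon\ \ge\ \frac14.\tag{4}$$

*Proof.* Draw $Z$ by running the experiment in every group and applying $u^S$, with an independent uniform $S\in\mathcal S$ for each group. Choose a uniform group $\gamma$ and run a fresh experiment in it. For $S\subseteq[r]$, let $Z^S$ be $Z$ with group $\gamma$ replaced according to the new $u^S$. With probability $1-o(1)$, all experiments are regular. By Lemma 6, $Z$ then gives an inconsistent instance and $Z^{[r]}$ a consistent one.

Fix a tree of the solver, and let $L$ be the leaf reached by $Z$. For uniform $S\in\mathcal S$, the set $Z^S$ arises from $Z$ by drawing group $\gamma$ afresh. By Lemma 10 and a union bound, the probability that some $Z^S$ with $S\in\mathcal S$ misses $L$ is at most the first term of (4).

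Suppose that all these $Z^S$ reach $L$, but $Z^{[r]}$ does not. Then one conjunct of the formula for $L$ is true on all these $Z^S$ and false on $Z^{[r]}$. So some $f_{P,M}$, with $P$ on the path to $L$, detects the fresh choice of blocks. Conditioning on $Z$ and $\gamma$ fixes these at most $q2^N$ functions independently of the fresh experiment. By Lemmas 8 and 9, this case has probability at most $q2^N\varepsilon+o(1)$.

Outside these events, the tree gives the same answer on $Z$ and $Z^{[r]}$, and so errs on one of them. Averaged over the solver's trees, such an error has probability at most $2/3$. The left side of (4) is therefore at least $1/3-o(1)$. ∎

### 3.4 The Trade-off

It remains to choose the parameters.

**Theorem 12.** *Fix an integer $\alpha\ge2$. Let $n$ be sufficiently large, $e\le n/4$, and $n\le N\le en/60$. There is a frame with at most $n$ atoms, $e$ epistemic literals and positive treewidth $O(\log n)$ with the following property. If a black-box solver for it makes $q$ calls, each with at most $N$ atoms and $2^{n^\alpha}$ guarded rules, then*
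$$\log q\ \ge\ e-60N/n-O(\log n).$$

*Proof.* We use type I. Let $r$ be the least power of two with $r\ge15N/n$, so that $r<30N/n\le e/2$. Put
$$d=e-r,\qquad K=2^{\lfloor n/5\rfloor},\qquad s=n^\alpha,\qquad w=2s+4n.$$
Let $B$ be the least power of two with $B\ge24wn$. Then $k=O(\log n)$. The frame has $d+r=e$ epistemic literals and
$$2d+r+2\log(rK)+k+2\ \le\ n/2+2n/5+O(\log n)\ \le\ n$$
atoms.

We may assume $q\le2^e$. Since $N\le n^2$, both $w$ and $h$ are polynomial in $n$. So (3) holds, and $h/K'\le2^{-n/6}$.

Apply Proposition 11 with case (a) of Lemma 9. Using $e\le N/4$ and $rn/6\ge5N/2$, we get
$$q2^N\varepsilon\ \le\ 2^{e+2N+1-rn/6}\ \le\ 2^{1-N/4}=o(1).$$
The first term of (4) is therefore at least $1/5$. As $|\mathcal S|<2^r$ and $C=2^{e-r}$, this gives $q\ge2^{e-2r}/n^{O(1)}$. Finally, $2r<60N/n$. ∎

Let $e=\omega(\log n)$. For $N=o(en)$, the theorem gives $q\ge2^{(1-o(1))e}$, which generate-and-test attains. For fixed $0<\delta<1$, it gives a frame on which every solver with at most $2^{(1-\delta)e}$ calls has a call with more than $\delta en/120$ atoms. The *selp* encoding attains this order with one call.

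The frame of Theorem 12 has exponentially many optional rules. For a single-shot translation, the factor $e$ is needed already on polynomial-size programs of small primal treewidth.

**Proposition 13.** *Fix an integer $\alpha\ge2$. Let $n$ be sufficiently large and $1\le e\le n/4$. There is a frame with at most $n$ atoms, at most $e$ epistemic literals, $n^{O(1)}$ rules and primal treewidth $O(\log n)$ with the following property. Let $P$ be a call with at most $2^{n^\alpha}$ guarded rules such that, for all $Z$, the program $P[Z]$ has an answer set exactly if $\Pi_0\cup Z$ is consistent. Then $P$ has $\Omega(en)$ atoms.*

*Proof.* Choose $s,w,B$ as above, and put $N=n^2$. Let $r$ be the largest power of two with $r\le e$, and let $K$ be the least power of two with $K'\ge hn$.

Take $g$ copies of the type I frame with $d=0$. They share the atoms $a_i$ and the $2\log r$ atoms that encode $i$. Each copy has $O(\log n)$ private atoms, so $g=\Theta(n/\log n)$ copies fit into $n$ atoms. Deleting the atoms that encode $i$ leaves components of size $O(\log n)$, which bounds the primal treewidth. Once $i$ is fixed, the copies are independent. As in Lemma 6, consistency is thus expressed by (2) with one group and $rg$ rows.

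Let $P$ have $N_0$ atoms. We may assume $N_0\le N$. Fix a regular outcome for which the conclusion of Lemma 8 holds. For every choice in Step 3, the call has an answer set $M$ on $u^{[rg]}$ and none on $u^S$ for proper $S$. So $f_{P,M}$ detects the choice. Lemma 9(a) gives $1\le2^{N_0}(2^{N_0}+1)n^{-rg}$. Hence $N_0\ge(rg\log n-1)/2=\Omega(en)$. ∎

### 3.5 Discussion and Related Work

**Scope of the Model.** Our bounds are query lower bounds. They say nothing about a solver that reads $Z$ directly and computes freely with it, since such a solver needs no calls at all. They also count ground atoms, and a non-ground program may be much shorter than its list of ground atoms.

**ELP Solving.** Storing many answer sets in one goes back to the manifold programs of Faber and Woltran (2009). Hecher et al. (2020) bound the number of ASP calls from above, using the treewidth of a graph on the epistemic literals. Fandinno and Lillo (2025) show that propagation can reduce the number of tested guesses exponentially on some families. Lower bounds on running time in terms of treewidth are known under the Exponential Time Hypothesis (Fichte et al. 2020; Eiter et al. 2024). We know of no earlier lower bound for ELPs that relates the number of calls to their number of atoms.

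**Circuit Complexity.** Viola (2009) and Watson (2020) prove that certain black-box simulations between complexity classes need quadratic overhead. Technically closest are the bounds of Chen et al. (2016) for skewed Sipser functions, which resemble a single group of (2). Proposition 13 should be read as an adaptation of their approach. Such counting arguments show that about $en$ witness bits are needed, but $O(e)$ calls with $n$ atoms already return that many bits. The new step is Proposition 11, which lifts the bound for one group to exponentially many adaptive calls.

## 4 Application: Large Rules and Their Decomposition

Before grounding, *selp* splits its large rules with *lpopt* (Bichler et al. 2016). This can introduce a number of auxiliary atoms that is exponential in the treewidth. We now show that no other black-box encoding with short rules avoids this cost, even with many calls.

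**Theorem 14.** *Let $n$ be sufficiently large. Let $e\ge2$ and $k,w\ge1$ satisfy $2e+6k\le n$ and $2^k\ge128w^2n$. There is a frame with at most $n$ atoms, $e$ epistemic literals and positive treewidth $k$ with the following property. Every black-box solver for it whose calls have width at most $w$ and at most $2^k/(128w^2)$ atoms makes $\Omega(2^{e-6k})$ calls.*

*Proof.* We use type II with $d=e-2$ and $b=2k$, so that $K=2^k$ and $r=K^2$. Let $J=B$ be the least power of two with $J\ge24wn$. Then $J<48wn\le K$. The frame has $2d+2b+k+2+\log J\le n$ atoms, and $|U|=CrKJ\le2^n$.

Put $N=\lfloor K/(128w^2)\rfloor$. We may assume $q\le2^n$, and then (3) holds. A call has at most $8^N(2|U|+1)^w$ distinct guarded rules, so we may take $s=K$.

Apply Proposition 11 with case (b) of Lemma 9. Since $h\le K/32$, we have $r>h$ and $\varepsilon\le2^{-32K}$. So the second term of (4) is $o(1)$. The first term is $O(K^2\cdot q\cdot K^4/2^e)$, which gives $q=\Omega(2^{e-6k})$. ∎

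For example, let $e=7k$ and $n=20k$, and let $w$ be polynomial in $n$. The primal treewidth is below $20k$. With large rules, *selp* makes one call with $O(k^2)$ atoms. With width $w$, a solver needs $2^{k-O(\log k)}$ atoms or $\Omega(2^k)$ calls.

To see that the base 2 is exact, we combine standard dynamic programming on tree decompositions with saturation (Eiter and Gottlob 1995). In *selp*, the factor $e$ multiplies the exponential in the treewidth. In the following translation, the two costs are added.

**Theorem 15.** *Let $\Pi$ be an ELP with $n$ atoms and $e\ge1$ epistemic literals, given with a tree decomposition of width $k\ge1$ of its positive graph. One can construct a ground program of size $O(en+k2^k\|\Pi\|)$ that has an answer set exactly if $\Pi$ is consistent.*

*Proof.* Say that $(\Phi,M,M')$ *violates* a rule $\rho$ if $M'$ falsifies the reduct of $\{\rho\}^\Phi$ with respect to $M$. A circuit of size $O(|\rho|)$ decides this, and it reads $M'$ only on the positive atoms of $\rho$. The set $M$ is a model of $\Pi^\Phi$ exactly if $(\Phi,M,M)$ violates no rule.

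Make the decomposition nice, with $O(kn)$ nodes. Assign each rule to a node whose bag contains its positive atoms. For a node $\tau$, let $A_\tau$ be the set of atoms in its subtree. For each subset $\sigma$ of its bag, introduce two gates:

- The first says that some $M'\subseteq M\cap A_\tau$ meets the bag in $\sigma$ and violates no rule assigned in the subtree.
- The second says the same with $M'\subsetneq M\cap A_\tau$.

Each is computed from a constant number of gates at the children, a constant number of bits of $M$, and the tests for the rules at $\tau$. So "$M$ is an answer set of $\Pi^\Phi$" has a circuit of size $O(k2^k\|\Pi\|)$.

Let $\mathbf{not}\,\ell_1,\dots,\mathbf{not}\,\ell_e$ be the epistemic literals. Then $\Pi$ is consistent exactly if there exist $\Phi,M_0,\dots,M_e$ such that, for all $i\in\{0,\dots,e\}$ and all $M,M'$, the following hold.

1. If $i=0$ or $\mathbf{not}\,\ell_i\in\Phi$, then $M_i$ is a model of $\Pi^\Phi$, it falsifies $\ell_i$ if $i>0$, and $M'\subsetneq M_i$ implies that $(\Phi,M_i,M')$ violates a rule.
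2. If $M$ is an answer set of $\Pi^\Phi$, then it satisfies every $\ell_j$ with $\mathbf{not}\,\ell_j\notin\Phi$.

A multiplexer of size $O(en)$ selects $M_i$, so the rule tests are not repeated for each $i$. Both conditions are thus computed by one circuit of fan-in two and of the claimed size.

Give each input and gate $g$ two atoms $g^0,g^1$. Add $g^0\vee g^1$ for each input, and one rule for each line of each gate's truth table. Derive a new atom $\mathit{goal}$ from the output value 1. From $\mathit{goal}$, derive both atoms of every gate and of every universal input. Finally, add $\bot\gets\neg\mathit{goal}$.

An answer set must consist of one atom for each existential input, together with all atoms that do not belong to existential inputs. Such a set is minimal exactly if every assignment to the universal inputs derives $\mathit{goal}$. ∎

This translation is black-box on the frames of Section 3.2. The optional rules matter only when $M$ is a model of $\Pi_0^\Phi$, and then $M$ contains an atom from each pair $c_m,\bar c_m$ and $x_m,\bar x_m$. So $(M,M')$ can violate $\rho(\gamma,\xi,\eta,j)$ for at most one triple $(\gamma,\xi,\eta)$, which can be read off from $M$ and $M'$.

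The optional rules can therefore be tested together by $J$ lookup gates, where gate $j$ maps $(\gamma,\xi,\eta)$ to $z_{\rho(\gamma,\xi,\eta,j)}$. Each line of its truth table becomes two rules, with guards $z_\rho$ and $\neg z_\rho$. On the frame of Theorem 14, this gives one call of width 1 with $O(n^2+kwn2^k)$ atoms. The atom bound of that theorem is thus tight up to a factor polynomial in $n$ and $w$.

## 5 Conclusions

In the black-box model, and in the parameter ranges above, both costs of *selp* are necessary. A solver whose calls have $o(e\cdot n)$ atoms and $2^{\mathrm{poly}(n)}$ ground rules needs $2^{(1-o(1))e}$ of them, which matches generate-and-test in the exponent. A solver with few calls and short rules needs about $2^k$ atoms at positive treewidth $k$.

Three questions remain open. We have not determined the exact trade-off when $N$ is a constant fraction of $e\cdot n$. For primal treewidth, our bounds establish exponential growth but not its base. Finally, we do not know whether a standard complexity assumption yields an analogue of Theorem 12 for time-bounded solvers that inspect the rules freely.
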